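# Single-Scenario Relaxations Are Worst-Case Optimal for Fixed-Charge Recourse Classes Closed Under Parallel Copies

Claude

*Autonomous unpublished manuscript*

**Abstract**

Convexifying each scenario of a stochastic mixed-integer program separately gives the best bound available from single-scenario cuts. We show that this bound is optimal in the worst case for a broad family of two-stage fixed-charge problems. We assume complete recourse, nonnegative costs and no first-stage side constraints. The recourse cost must be nonincreasing, eventually constant and convex in each first-stage variable separately; the last two conditions are automatic for binary variables. Consider any class of such problems that is closed under adding parallel copies of first-stage variables with scenario-dependent availability. We give a formula for the worst-case ratio $\gamma$ between the optimal value and the single-scenario bound, and prove that approximation within any smaller factor is NP-hard. Unconditionally, no linear relaxation of size $2^{K^{o(1)}}$ and no semidefinite relaxation of polynomial size attains a smaller factor, where $K$ is the number of scenarios. If the deterministic problem is solvable in polynomial time, randomized rounding attains $\gamma+\varepsilon$. When the recourse cost varies by at most a given factor in each scenario, we compute the exact ratio for two models: the stochastic single node flow polytope with negative demands, and uncapacitated linear recourse with $m$ rows.

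## 1. Introduction and Background

A two-stage stochastic mixed-integer program (SMIP) selects a vector $x$ before a scenario $k\in\{1,\dots,K\}$ is observed, and pays for a recourse decision $y^k$ afterwards. Its extensive form is

$$\min\Big\{c^Tx+\sum_k p_k (q^k)^Ty^k \;\Big|\; T^kx+W^ky^k=h^k,\ y^k\in Y \text{ for all } k,\ x\in\mathbb Z_+^N\Big\},\tag{1}$$

where $Y$ imposes signs and integrality. A *single-scenario inequality* is an inequality in $(x,y^k)$ that is valid for the constraints of scenario $k$ alone. Such inequalities can be imported from the deterministic version of the problem. Adding all of them gives the *single-scenario bound*, which is also the bound of dual decomposition (Carøe and Schultz, 1999).

Mildebrath et al. (2019) asked for a theoretical justification of these inequalities. For a stochastic single node fixed-charge flow (S-SFCF) polytope with uncertain capacities, they determined when deterministic facets remain facets. Karagoz et al. (2024) extended this analysis to general SMIPs. Facet preservation does not measure the quality of the bound, however, and there are many ways to go beyond it. Examples include mixing and pairing inequalities from several scenarios (Günlük and Pochet, 2001; Guan et al., 2007) and strengthened Lagrangian duals (Cifuentes et al., 2024). We therefore ask: *can any efficient method guarantee a better bound than single-scenario inequalities do?*

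Existing quantitative results analyze particular relaxations. Dey et al. (2018) proved tight ratios of $K$ for covering SMIPs and $2-1/K$ for packing SMIPs, with no further restriction on the recourse. Dey et al. (2026) studied dual decomposition on random packing instances. These results do not compare the single-scenario bound with all other tractable bounds.

Comparisons of that kind are known in two neighboring areas. The first is constraint satisfaction with bounded arity. The Unique Games Conjecture, of which a proof was recently announced (OpenAI, 2026), implies that a semidefinite relaxation is optimal there in general (Raghavendra, 2008). It also implies that a linear relaxation is optimal for monotone hard constraints (Kumar et al., 2011). Ghosh and Tulsiani (2016) showed that gaps of the basic linear relaxation persist in much larger linear programs. The second area is coverage. Feige (1998) found the threshold for maximum coverage, and Guha and Khuller (1999) used his result for facility location. Dudycz et al. (2020) and Barman et al. (2021) found thresholds, expressed through Poisson variables, for concave functions of a single count.

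In contrast, we treat costs that depend on many counts, which may complement one another as arcs in series do. Our reduction follows Feige's, and does not use unique games. The new ingredient is to generate his partition systems from the optimal mixtures in the single-scenario convex hulls.

Our main contributions, under the assumptions of Section 2, are the following.

1. For every class closed under parallel copies, we express the worst-case ratio of the single-scenario bound through a condition on one deterministic problem at a time. We prove that this ratio is NP-hard to improve, and that rounding attains it up to $\varepsilon$ when the deterministic problem is tractable (Theorem 1).

2. We prove unconditionally that small linear and semidefinite relaxations do not improve this ratio. In particular, for any smaller target ratio there is a $\delta>0$ such that all cuts on up to $K^\delta$ scenarios together fail to reach it (Corollary 2).

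3. When the recourse cost varies by at most a factor $\Delta$ in each scenario, we find the exact ratio for the S-SFCF polytope with negative demands (Theorem 2) and for uncapacitated linear recourse with $m$ rows (Theorem 3).

Section 2 defines the problem classes, and Section 3 describes the rounding procedure. Section 4 proves the main theorem. Section 5 gives the explicit ratios, and Section 6 concludes. The remaining proofs are in the electronic companion.

## 2. The Relationship Between the Extensive and Single-Scenario Polyhedra

We work with value functions in place of recourse variables. Fix a finite set $\mathcal J$ of $J$ *types*. A *recourse function* is a map $f:\mathbb Z_+^r\to\mathbb Q_+$, with a type $j(i)$ for each argument $i$, such that:

- **(A1)** $f$ is nonincreasing.
- **(A2)** For some integer $D\ge1$, $f(z)=f(z\wedge D)$ for all $z$, where $z\wedge D$ truncates each entry at $D$.
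- **(A3)** $f(z+e_i)-f(z)\le f(z+2e_i)-f(z+e_i)$ for all $z$ and $i$.

Since $f$ is finite everywhere, recourse is complete. A *recourse structure* $\mathcal F$ is any nonempty set of recourse functions, possibly of different arities. An instance of the problem $\mathrm{SP}(\mathcal F)$ is

$$\mathrm{OPT}=\min\Big\{c^Tx+\sum_{k=1}^K p_k f_k(M^kx)\;\Big|\;x\in\mathbb Z_+^N\Big\}.\tag{2}$$

Here $c\ge0$ and the probability vector $p$ are rational, $f_k\in\mathcal F$, and each variable $a$ has a type $j(a)$. The 0/1 matrix $M^k$ assigns each variable to at most one argument of $f_k$, which must have the same type.

In the notation of (1), $M^k$ replaces $T^k$ by $T^kM^k$. Each new column is a copy of an old column or is zero, and $W^k$, $q^k$ and $h^k$ are unchanged. This is what we mean by closure under parallel copies.

**Example 1.** (a) Consider stochastic network design on a fixed node set, in which $x$ counts capacity modules on possibly parallel arcs. Flow costs are nonnegative, and always-open penalty arcs ensure feasibility. Let the types be the ordered pairs of nodes, and let $\mathcal F$ consist of the minimum flow costs as functions of the module counts. Assumption (A2) holds because some optimal flow is acyclic, and (A3) holds because the recourse is a linear program. Then $\mathrm{SP}(\mathcal F)$ is exactly this design problem, with uncertain capacities, costs and demands.

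(b) Let $g:\{0,1\}^r\to\mathbb Q_+$ be nonincreasing, such as the value of any complete mixed-integer recourse problem with variable upper bounds and nonnegative costs. Then $f(z)=g(z\wedge1)$ satisfies (A1)–(A3). Variables assigned to the same argument are alternative ways to open it. In a network, they are parallel arcs followed by a free arc that limits their total flow.

We associate the following polyhedra with (2):

$$S^{\rm ext}=\operatorname{conv}\{(x,\theta)\in\mathbb Z_+^N\times\mathbb R^K\mid \theta_k\ge f_k(M^kx)\text{ for all }k\},$$

$$S^k=\operatorname{conv}\{(x,\theta)\in\mathbb Z_+^N\times\mathbb R^K\mid \theta_k\ge f_k(M^kx)\}.$$

The single-scenario bound $\mathrm{SS}$ is the minimum of $c^Tx+p^T\theta$ over $\bigcap_kS^k$. It agrees with the bound in Section 1, because $y^k$ enters the objective only through its cost.

For $s\in\mathbb R_+^r$, define the convex polyhedral function

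$$\check f(s)=\min\{\mathbb Ef(Z)\mid Z\text{ is a random vector in }\{0,\dots,D\}^r,\ \mathbb EZ\le s\}.$$

Proposition 1 shows that $\mathrm{SS}$ comes from applying the deterministic convex hull to sums of parallel copies.

**Proposition 1.** $\mathrm{SS}=\min_{x\ge0}\big\{c^Tx+\sum_kp_k\check f_k(M^kx)\big\}$.

*Proof.* A point $(x,\theta)$ lies in $S^k$ if and only if $\theta_k\ge\mathbb Ef_k(M^kX)$ for some finitely supported $X\in\mathbb Z_+^N$ with mean $x$. For such an $X$, the vector $Z=(M^kX)\wedge D$ shows that $\mathbb Ef_k(M^kX)\ge\check f_k(M^kx)$.

Conversely, let $Z$ attain $\check f_k(M^kx)$. Give each of the $Z_i$ units to a variable $a$ assigned to argument $i$, chosen with probability proportional to $x_a$. The resulting vector $X$ satisfies $M^kX=Z$ and $\mathbb EX\le x$. Add a finitely supported vector in $\mathbb Z_+^N$ with mean $x-\mathbb EX$. By (A1), this does not increase the recourse cost. ∎

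**Remark 1.** If $D=1$ for every function, restricting $x$ to $\{0,1\}^N$ changes neither $\mathrm{OPT}$ nor $\mathrm{SS}$. Indeed, $X\wedge1$ has the same recourse cost as $X$, and its mean can be raised to $x\wedge1$ by switching on further entries.

Proposition 1 of Mildebrath et al. (2019) states that $S^{\rm ext}=\bigcap_kS^k$. The corresponding identity holds for the mixed-integer sets, but for their convex hulls only the inclusion $\subseteq$ holds in general.

**Example 2.** Let $f(z)=1-\min\{z,1\}$ and $N=K=3$, with $c_a=1/4$ and $p_k=1/3$. Scenario $k$ assigns the two variables other than $x_k$ to the argument of $f$. The point $x=(\frac12,\frac12,\frac12)$ gives $\mathrm{SS}\le3/8$, whereas $\mathrm{OPT}=1/2$.

We write $\gamma(\mathcal F)$ for the least $\gamma\ge1$ such that $\mathrm{OPT}\le\gamma\,\mathrm{SS}$ on all instances of $\mathrm{SP}(\mathcal F)$. If there is no such number, then $\gamma(\mathcal F)=\infty$.

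## 3. Poisson Rounding of the Single-Scenario Relaxation

Let $\mathrm{Poi}(s)$ be a vector of independent Poisson variables with means $s_i$, and set $F(s)=\mathbb Ef(\mathrm{Poi}(s))$. For $\lambda\in\mathbb R_+^{\mathcal J}$, let $\lambda\circ s$ have entries $\lambda_{j(i)}s_i$.

A *profile* $\Pi$ consists of a vector $B\in\mathbb Q_+^{\mathcal J}$ and finitely many triples $(p_k,f_k,s^k)$. Here $p$ is a rational probability vector, $f_k\in\mathcal F$, and $s^k\ge0$ is rational. Define

$$\mathrm{SS}(\Pi)=\sum_jB_j+\sum_kp_k\check f_k(s^k),\qquad \Phi(\lambda)=B^T\lambda+\sum_kp_kF_k(\lambda\circ s^k),\qquad \mathrm{PR}(\Pi)=\inf_{\lambda\ge0}\Phi(\lambda).$$

Given an instance, let $\bar x$ be a rational minimizer in Proposition 1. Its profile has $B_j=\sum_{a:j(a)=j}c_a\bar x_a$ and $s^k=M^k\bar x$, so that $\mathrm{SS}(\Pi)=\mathrm{SS}$.

**Proposition 2.** *The random solution $\mathrm{Poi}(\lambda\circ\bar x)$ has expected cost $\Phi(\lambda)$. Hence $\mathrm{OPT}\le\mathrm{PR}(\Pi)$.*

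*Proof.* The rows of $M^k$ have disjoint supports and respect types. Thus $M^k\,\mathrm{Poi}(\lambda\circ\bar x)$ is distributed as $\mathrm{Poi}(\lambda\circ s^k)$. ∎

Lemma 1 reduces the comparison of $\mathrm{PR}$ with $\mathrm{SS}$ to a condition on individual recourse functions. Its proof is a separation argument, given in the electronic companion.

**Lemma 1.** *Let $1\le\gamma<\infty$. Then $\mathrm{PR}(\Pi)\le\gamma\,\mathrm{SS}(\Pi)$ for every profile if and only if there is a random vector $\lambda\in\mathbb R_+^{\mathcal J}$ such that*

$$\mathbb E\lambda_j\le\gamma\ \text{ for all } j,\qquad \mathbb EF(\lambda\circ s)\le\gamma\check f(s)\ \text{ for all } f\in\mathcal F,\ s\ge0.\tag{3}$$

## 4. The Relationship Between the Single-Scenario Ratio and Approximability

A *relaxation* is any convex set $\mathcal R\supseteq S^{\rm ext}$. It has *ratio at most* $\gamma'$ if $\mathrm{OPT}\le\gamma'\inf_{\mathcal R}(c^Tx+p^T\theta)$ for every $c\ge0$ and every probability vector $p$. Its *linear size* is the least number of inequalities in a linear extended formulation. Its *semidefinite size* is the least matrix order in a semidefinite one.

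The *deterministic problem* for $f$ is $\min\{\pi^Tz+f(z)\mid z\in\mathbb Z_+^r\}$, where $\pi\ge0$ is given. We call $\mathcal F$ *tractable* if its functions are encoded, together with $D$, so that they can be evaluated and their deterministic problems solved in polynomial time. Every finite structure is tractable.

**Theorem 1.** *Let $\mathcal F$ be a recourse structure satisfying (A1)–(A3), and let $1\le\gamma'<\gamma(\mathcal F)$ in parts 3 and 4.*

1. *$\gamma(\mathcal F)$ is the least $\gamma\ge1$ for which (3) has a solution, and is infinite if there is none.*
2. *If $\mathcal F$ is tractable, then $\mathrm{SS}$ can be computed in polynomial time. If also $\gamma(\mathcal F)<\infty$, then for each $\varepsilon>0$ a randomized polynomial-time algorithm finds, with high probability, a solution of cost at most $(\gamma(\mathcal F)+\varepsilon)\mathrm{SS}$.*
3. *It is NP-hard to approximate the optimal value of $\mathrm{SP}(\mathcal F)$ within the factor $\gamma'$, even if $x$ is required to be binary.*
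4. *There is a sequence of polyhedra $S^{\rm ext}$ for $\mathrm{SP}(\mathcal F)$, with $K\to\infty$ and $N=O(K)$, with the following property. Every relaxation of ratio at most $\gamma'$ has linear size $2^{K^{\Omega(1)}}$ and semidefinite size $K^{\Omega(\log K/\log\log K)}$.*

For the polyhedra in part 4, the single-scenario relaxation has linear size $O(K)$, and its ratio is at most $\gamma(\mathcal F)$.

The proof uses three known results about 3SAT. Let $\mathcal C_n$ be the set of clauses on three distinct variables out of $n$. A *formula* is a rational probability vector $\varphi$ on $\mathcal C_n$. For a truth assignment $\sigma$, let $\xi^\sigma\in\{0,1\}^{\mathcal C_n}$ indicate the satisfied clauses, and set $\operatorname{val}(\varphi)=\max_\sigma\varphi^T\xi^\sigma$. A random assignment shows that $\operatorname{val}(\varphi)\ge7/8$.

Fix an integer $\ell$. Draw an $\ell$-tuple $v$ of clauses independently from $\varphi$, and let $P(v)$ be its probability. Obtain an $\ell$-tuple $u$ of variables by choosing one variable uniformly from each clause. Let $A(v)$ be the set of the $7^\ell$ tuples consisting of one satisfying assignment for each clause of $v$. For $\alpha\in A(v)$, let $\pi_{v,u}(\alpha)\in\{0,1\}^\ell$ list the values that $\alpha$ gives to the variables in $u$.

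**Lemma 2.** *The following hold.*

1. (Håstad, 2001) *It is NP-hard to distinguish $\operatorname{val}(\varphi)=1$ from $\operatorname{val}(\varphi)\le9/10$.*
2. (Raz, 1998) *There is an absolute constant $\rho<1$ with the following property. If $\operatorname{val}(\varphi)\le9/10$, then all possibly randomized maps $v\mapsto\alpha(v)\in A(v)$ and $u\mapsto b(u)\in\{0,1\}^\ell$ satisfy $\Pr[\pi_{v,u}(\alpha(v))=b(u)]\le\rho^\ell$.*
3. (Kothari et al., 2017, Corollary 1.3; Lee et al., 2015, Theorem 1.5 and Proposition 1.13) *Fix $\beta<8/7$. Suppose that a convex set $\mathcal P\subseteq[0,1]^{\mathcal C_n}$ contains every $\xi^\sigma$ and satisfies $\sup_{\mathcal P}\varphi^T\xi\le\beta\operatorname{val}(\varphi)$ for all $\varphi$. Then $\mathcal P$ has linear size $2^{n^{\Omega(1)}}$ and semidefinite size $n^{\Omega(\log n/\log\log n)}$.*

Part 2 is the parallel repetition theorem, applied to the clause–variable game, whose value is at most $29/30$.

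Proposition 3 is the main step. It shows that beating the Poisson value of any profile is as hard as 3SAT.

**Proposition 3.** *Let $\Pi$ be a profile with all $B_j>0$, and let $\varepsilon>0$. There is a polynomial-time map from formulas $\varphi$ to instances $I(\varphi)$ of $\mathrm{SP}(\mathcal F)$ such that:*

1. *$I(\varphi)$ has $\mathrm{SS}\le\mathrm{SS}(\Pi)$.*
2. *If $\operatorname{val}(\varphi)=1$, then $I(\varphi)$ has a binary solution of cost $\mathrm{SS}(\Pi)$.*
3. *If $\operatorname{val}(\varphi)\le9/10$, then $I(\varphi)$ has $\mathrm{OPT}\ge\mathrm{PR}(\Pi)-\varepsilon$.*

*For fixed $n$, only the costs $c$ and the scenario probabilities depend on $\varphi$.*

*Proof.* For each $k$, fix a random vector $Z^k$ with rational distribution that attains $\check f_k(s^k)$, and let $\bar s^k=\mathbb EZ^k\le s^k$. Let $R\ge1$ be an upper bound on $\|Z^k\|_1$ for all $k$. Set

$$L=\max_kf_k(0),\qquad \bar Q=\sum_kp_k\check f_k(s^k).$$

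The constants $T\ge R$ and $\ell$ are chosen at the end of the proof.

**Variables.** Let $\mathcal W=\mathcal J\times\{1,\dots,T\}$ be a set of *slots*, where slot $(j,t)$ has type $j$. For each slot $w$ of type $j$, each $v\in\mathcal C_n^\ell$ and each $\alpha\in A(v)$, create a variable $x_{w,v,\alpha}$ of type $j$ and cost $B_jP(v)/T$.

**Markings.** A random *$k$-marking* $\kappa$ maps each slot to an argument of $f_k$ or to $0$. To generate it, first draw $Z^k$. Then choose uniformly among the maps that send exactly $Z^k_i$ slots, all of type $j(i)$, to each argument $i$. Such maps exist because $T\ge R$. By symmetry,

$$\Pr[\kappa(w)=i]=\bar s^k_i/T\quad\text{whenever $w$ has type $j(i)$.}\tag{4}$$

**Scenarios.** Draw $u$ from its marginal distribution. For each slot $w$, independently draw $v_w$ from the conditional distribution of $v$ given $u$. Call $e=(u,(v_w)_w)$ a *frame*. Independently of $e$, draw $k$ from $p$, and then draw independent $k$-markings $\kappa_b$ for all $b\in\{0,1\}^\ell$.

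The scenario $\omega=(e,k,(\kappa_b)_b)$ has recourse function $f_k$. It assigns $x_{w,v_w,\alpha}$ to argument $\kappa_b(w)$, where $b=\pi_{v_w,u}(\alpha)$, unless $\kappa_b(w)=0$. No other variables are assigned.

We include all frames in which each variable of $u$ occurs in the corresponding clause of every $v_w$, even those of probability zero. There are then $n^{O(1)}$ scenarios, and the matrices $M^\omega$ do not depend on $\varphi$.

Let $\Theta_e(x)$ be the expected recourse cost given $e$, and define

$$\lambda^e_j=\frac1T\sum_{w\text{ of type }j}\ \sum_{\alpha\in A(v_w)}x_{w,v_w,\alpha}.$$

Each $v_w$ has distribution $P$, so the total cost of $x$ is

$$\mathbb E_e\big[B^T\lambda^e+\Theta_e(x)\big].\tag{5}$$

Call $x$ *$b$-coherent on $e$* if, for every slot $w$, the vector $(x_{w,v_w,\alpha})_\alpha$ is a unit vector whose nonzero entry satisfies $\pi_{v_w,u}(\alpha)=b$. In that case $M^\omega x$ is exactly the draw of $Z^k$ that generated $\kappa_b$. Hence $\Theta_e(x)=\bar Q$.

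**Part 1.** For each clause, take the uniform distribution on the four assignments that make an odd number of its literals true. Each of its variables is then $0$ or $1$ with equal probability. Let $\bar x_{w,v,\cdot}$ be the product of these distributions over the clauses of $v$. The first-stage cost of $\bar x$ is $\sum_jB_j$.

Fix $e$ and draw $b$ uniformly. For each $w$, draw $\alpha$ from $\bar x_{w,v_w,\cdot}$ conditioned on $\pi_{v_w,u}(\alpha)=b$. This produces a $b$-coherent vector $X$ whose mean agrees with $\bar x$ on all variables $x_{w,v_w,\alpha}$. Therefore $\check f_k(M^\omega\bar x)\le\mathbb E_Xf_k(M^\omega X)$. Averaging the right side over $k$ and the markings gives $\bar Q$, and Proposition 1 applies.

**Part 2.** For an assignment $\sigma$, set $x^\sigma_{w,v,\alpha}=1$ if $\alpha$ is the restriction of $\sigma$ to $v$, and $0$ otherwise. If $\sigma$ satisfies all clauses of $e$, then $x^\sigma$ is $\sigma(u)$-coherent on $e$. When $\varphi^T\xi^\sigma=1$, this holds for every frame of positive probability. By (5), the cost is $\sum_jB_j+\bar Q=\mathrm{SS}(\Pi)$.

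**Part 3.** Let $x$ be any integer solution. Since $\mathrm{PR}(\Pi)\le\Phi(0)\le L$, we may assume that its cost is at most $L$. Put $\Lambda^e=\sum_j\lambda^e_j$. By (5),

$$\mathbb E\Lambda^e\le\Lambda_0:=L/\min_jB_j.$$

Let $\mathcal L_w(v)=\{\alpha\mid x_{w,v,\alpha}>0\}$. Call $e$ *good* if the sets $\pi_{v_w,u}(\mathcal L_w(v_w))$, $w\in\mathcal W$, are pairwise disjoint.

We first show that most frames are good. Let $H>0$. Since $\sum_w|\mathcal L_w(v_w)|\le T\Lambda^e$, some list in the frame has more than $H$ elements with probability at most $T\Lambda_0/H$.

Now fix slots $w\ne w'$ and consider the following maps in Lemma 2. Given $v$, return a uniform element of $\mathcal L_w(v)$. Given $u$, draw $v'$ conditionally on $u$, and return the image under $\pi_{v',u}$ of a uniform element of $\mathcal L_{w'}(v')$. Answer arbitrarily if a list is empty. If both lists have at most $H$ elements and their images meet, the answers agree with probability at least $H^{-2}$. Lemma 2 and a union bound give

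$$\Pr[e\text{ is not good}]\le T\Lambda_0/H+(JT)^2H^2\rho^\ell.\tag{6}$$

Next, fix a good frame $e$ and an index $k$. Let $n_{w,b}$ be the sum of $x_{w,v_w,\alpha}$ over all $\alpha$ with $\pi_{v_w,u}(\alpha)=b$. Let $G$ be the set of pairs with $n_{w,b}>0$, so that $|G|\le T\Lambda^e$. Then

$$M^\omega x=\sum_{(w,b)\in G}n_{w,b}Y_{w,b},$$

where $Y_{w,b}$ is the unit vector with index $\kappa_b(w)$, or zero if $\kappa_b(w)=0$. Because $e$ is good, distinct pairs in $G$ have distinct $b$. The vectors $Y_{w,b}$ are therefore independent.

By (4), each $Y_{w,b}$ is nonzero with probability at most $R/T$. A Bernoulli variable and a Poisson variable with the same mean $t$ are at total variation distance at most $t^2$. Thus $Y_{w,b}$ is within distance $(R/T)^2$ of a vector $Y'_{w,b}$ of independent Poisson variables with the same means. Since $0\le f_k\le L$,

$$\mathbb Ef_k(M^\omega x)\ge\mathbb Ef_k\Big(\sum_Gn_{w,b}Y'_{w,b}\Big)-LR^2\Lambda^e/T.$$

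If $\psi$ is convex on $\mathbb Z_+$ and $U_1,\dots,U_m$ are independent copies of $U$, then Jensen's inequality gives $\mathbb E\psi(U_1+\dots+U_m)\le\mathbb E\psi(mU)$. By (A3), we may apply this to one coordinate of one term $n_{w,b}Y'_{w,b}$ at a time, conditioning on everything else. This replaces the sum by $\mathrm{Poi}(\lambda^e\circ\bar s^k)$ without increasing the expectation. Using (A1) and $\bar s^k\le s^k$, we obtain

$$\Theta_e(x)\ge\sum_kp_kF_k(\lambda^e\circ s^k)-LR^2\Lambda^e/T\quad\text{for good }e.$$

For the other frames, $\Theta_e(x)\ge0\ge\sum_kp_kF_k(\lambda^e\circ s^k)-L$. By (5) and (6), the cost of $x$ is at least

$$\mathbb E\Phi(\lambda^e)-L\big(R^2\Lambda_0/T+T\Lambda_0/H+(JT)^2H^2\rho^\ell\big).$$

The first term is at least $\mathrm{PR}(\Pi)$. Choose $T$, then $H$, then $\ell$, so that the second term is at most $\varepsilon$. These choices depend only on $\Pi$ and $\varepsilon$. ∎

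Increasing the entries of $B$ slightly does not decrease $\mathrm{PR}(\Pi)$, and increases $\mathrm{SS}(\Pi)$ only slightly. We use this below to ensure that all $B_j>0$.

*Proof of Theorem 1.*

**Part 1.** If $\mathrm{PR}(\Pi)\le\gamma\,\mathrm{SS}(\Pi)$ for all profiles, then $\gamma(\mathcal F)\le\gamma$ by Proposition 2. Conversely, suppose that $\gamma(\mathcal F)\le\gamma$. Apply Proposition 3 to the uniform formula on the eight clauses over three variables, which has value $7/8$. This gives

$$\mathrm{PR}(\Pi)-\varepsilon\le\mathrm{OPT}\le\gamma\,\mathrm{SS}\le\gamma\,\mathrm{SS}(\Pi).$$

Let $\varepsilon$ and the perturbation of $B$ tend to zero, and apply Lemma 1.

**Part 2.** The deterministic problem is linear optimization over the epigraph of $\check f$. By the equivalence of optimization and separation (Grötschel et al., 1988), we can solve the linear program in Proposition 1 in polynomial time.

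Let $\gamma=\gamma(\mathcal F)<\infty$, and let $D$ be valid for all functions in the instance. If $\mathrm{SS}=0$, then $\mathrm{OPT}=0$, and it is optimal to set the variables of zero cost to $D$ and the others to $0$.

Otherwise, by part 1, the profile of $\bar x$ has some $\lambda$ with $\Phi(\lambda)\le(\gamma+\varepsilon)\mathrm{SS}$. For each type with $B_j>0$, round $B_j\lambda_j$ up to a multiple of $\varepsilon\,\mathrm{SS}/J$. For each type with $B_j=0$, set the variables with $\bar x_a>0$, which have zero cost, to $D$. By (A1), Poisson rounding now has expected cost at most $(\gamma+2\varepsilon)\mathrm{SS}$.

The number of candidates for the rounded $\lambda$ depends only on $\gamma$, $J$ and $\varepsilon$, so we try them all. By Markov's inequality, the correct candidate gives cost at most $(\gamma+3\varepsilon)\mathrm{SS}$ with probability at least $\varepsilon/(\gamma+3\varepsilon)$. Repeat, keep the best solution, and rescale $\varepsilon$.

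**Part 3.** By Proposition 2, there are a profile with all $B_j>0$ and an $\varepsilon>0$ such that

$$\mathrm{PR}(\Pi)-\varepsilon>\gamma'\big(\mathrm{SS}(\Pi)+\varepsilon\big).\tag{7}$$

The claim follows from Proposition 3 and part 1 of Lemma 2.

**Part 4.** Take $\Pi$ and $\varepsilon$ as in (7). Let $S^{\rm ext}$ be the polyhedron shared by the instances $I(\varphi)$ with $n$ variables. It has $K=n^{\Theta(1)}$ and $N=O(K)$. Let $\mathcal R$ be a relaxation of ratio at most $\gamma'$.

We turn $\mathcal R$ into a relaxation of 3SAT, in the spirit of Braun et al. (2018). Let $\mathcal P$ be the set of $\xi\in[0,1]^{\mathcal C_n}$ for which some $(x,\theta)\in\mathcal R$ satisfies

$$\sum_{\alpha}x_{w,v,\alpha}\le1\ \text{ for all }w,v,\qquad \sum_\omega\Pr[\omega\mid e]\,\theta_\omega\le\bar Q+L\sum_{C\in e}(1-\xi_C)\ \text{ for all }e.$$

The last sum runs over the $JT\ell$ clauses of $e$, with multiplicity. The weight $\Pr[\omega\mid e]$ is the probability of the index and markings of a scenario $\omega$ with frame $e$, so it does not depend on $\varphi$. The size of $\mathcal P$ exceeds that of $\mathcal R$ by at most $n^{O(1)}$.

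Every $\xi^\sigma$ lies in $\mathcal P$. To see this, take $x=x^\sigma$ and let $\theta$ be its vector of recourse costs. The left side of the second constraint equals $\bar Q$ if $\sigma$ satisfies all clauses of $e$, and is at most $L$ otherwise.

Let $\delta=\min\{1/2,\varepsilon/(LJT\ell)\}$, and suppose that some $\xi\in\mathcal P$ has $\varphi^T\xi\ge1-\delta$. Each clause of a random frame has distribution $\varphi$. Averaging the constraints therefore shows that the corresponding point of $\mathcal R$ costs at most $\mathrm{SS}(\Pi)+\varepsilon$ in $I(\varphi)$. By (7), $\mathrm{OPT}<\mathrm{PR}(\Pi)-\varepsilon$, so Proposition 3 gives $\operatorname{val}(\varphi)>9/10$.

Since $\varphi^T\xi\le1$ and $\operatorname{val}(\varphi)\ge7/8$ always hold, we conclude that

$$\sup_{\mathcal P}\varphi^T\xi\le\max\{10/9,\ (1-\delta)8/7\}\operatorname{val}(\varphi)\quad\text{for all }\varphi.$$

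Part 3 of Lemma 2 completes the proof. ∎

The result does not depend on measuring gaps by ratios. Corollary 1 turns each individual gap into a hardness result with the same two values.

**Corollary 1.** *Suppose that an instance of $\mathrm{SP}(\mathcal F)$ has single-scenario bound $z_1$ and optimal value $z_2>z_1$. For every $0<\varepsilon<(z_2-z_1)/2$, it is NP-hard to distinguish instances of $\mathrm{SP}(\mathcal F)$ with $\mathrm{OPT}\le z_1+\varepsilon$ from those with $\mathrm{OPT}\ge z_2-\varepsilon$.*

*Proof.* Apply Propositions 2 and 3 to the profile of the instance. ∎

Corollary 2 covers mixing, pairing and any other procedure whose cuts use boundedly or moderately many scenarios.

**Corollary 2.** *For every $1\le\gamma'<\gamma(\mathcal F)$, there are $\delta>0$ and instances with arbitrarily large $K$ with the following property. Adding all valid inequalities that involve at most $K^\delta$ scenarios each gives a bound smaller than $\mathrm{OPT}/\gamma'$.*

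*Proof.* In the polyhedra of part 4, each scenario involves $O(1)$ variables. By (A1) and (A2), the convex hull for any $t$ scenarios has linear size $2^{O(t)}+N$. By complete recourse, this hull satisfies every valid inequality involving only those scenarios. The intersection of all such hulls has linear size $2^{O(t\log K)}$. For $t\le K^\delta$ with $\delta$ small, this is below the bound in part 4. ∎

## 5. Exact Ratios for Two Fixed-Charge Models

Fix a rational $\Delta>1$. In both models below, we assume that opening nothing multiplies the recourse cost by at most $\Delta$, compared with opening everything.

The first model is optimization over the S-SFCF polytope of Mildebrath et al. (2019):

$$\begin{aligned}\min\ &c^Tx+\sum_kp_k\big(q_0^k+(q^k)^Ty^k\big)\\ \text{s.t. }&\sum_{i\in\mathcal N^+}y_i^k-\sum_{i\in\mathcal N^-}y_i^k\ge d^k,\qquad 0\le y_i^k\le u_i^kx_i,\qquad x\in\{0,1\}^N.\end{aligned}\tag{8}$$

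We take $c\ge0$, positive capacities and $d^k<0$. This is the setting of their Proposition 10, in which every deterministic facet is preserved. The flow costs $q^k$ may have either sign, and $q_0^k$ is a constant. The optimal second-stage cost $Q_k$ is assumed to satisfy $0\le Q_k(\mathbf 0)\le\Delta Q_k(\mathbf 1)$.

In (8), the variables are binary and the capacities of parallel arcs add. The upper bound of Theorem 1 therefore does not apply directly. Theorem 2 shows that single-scenario inequalities are nevertheless optimal.

**Theorem 2.** *Let $\gamma_\Delta$ be the root of $\gamma=1+(\Delta-1)e^{-\gamma}$. For the instances of (8) just described, the following hold.*

1. *Let $\bar x$ be optimal for the single-scenario relaxation. Opening each arc $i$ independently with probability $\min\{1,\gamma_\Delta\bar x_i\}$ has expected cost at most $\gamma_\Delta\mathrm{SS}$. If capacities and demands are integers given in unary, then $\bar x$ can be computed in polynomial time.*
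2. *For every $1\le\gamma'<\gamma_\Delta$, some instance has $\mathrm{OPT}>\gamma'\,\mathrm{SS}$, and the conclusions of parts 3 and 4 of Theorem 1 hold for (8). This is true even when $\mathcal N^+=\emptyset$, all capacities equal $1$, and all $d^k=-1$.*

When $\mathcal N^+=\emptyset$, the savings from opening arcs are submodular, and the upper bound follows from the methods of Calinescu et al. (2007). For $\Delta=3$, the root is the constant $1.463$ of Guha and Khuller (1999). In general, arcs in $\mathcal N^+$ and $\mathcal N^-$ are complements and submodularity fails. Theorem 2 shows that this does not change the ratio.

The second model allows arbitrary linear constraints but no capacities. Let $\mathcal U(m,\Delta)$ be the structure, with a single type, consisting of all functions

$$f(z)=q_0+\min\{q^Ty\mid Wy=h,\ y\ge0,\ y_i=0\text{ for all } i\le r\text{ with }z_i=0\}.$$

Here the data are rational, $W$ has $m$ rows, $q_0\ge0$, $q\ge0$, and $f(\mathbf 0)\le\Delta f(\mathbf 1)<\infty$. Columns with index above $r$ are always available. For fixed $m$ this structure is tractable, because a basic solution uses at most $m$ columns. Define

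$$\Psi_m(t)=\Pr[\mathrm{Poi}(t)\le m-1],\qquad \underline\Psi_m(t)=\min\{\mathbb E\Psi_m(\lambda)\mid\lambda\ge0\text{ random},\ \mathbb E\lambda\le t\}.$$

Thus $\underline\Psi_m$ is the convex envelope of $\Psi_m$ on $[0,\infty)$.

**Theorem 3.** *The ratio $\gamma(\mathcal U(m,\Delta))$ is the unique root of $\gamma=1+(\Delta-1)\underline\Psi_m(\gamma)$.*

By Theorem 1, this root is the exact approximation threshold for each fixed $m$ and $\Delta$. Table 1 lists some values. The proofs of Theorems 2 and 3 are in the electronic companion.

| | $\Delta=2$ | $\Delta=3$ | $\Delta=10$ |
|---|---|---|---|
| $m=1$, and S-SFCF | 1.28 | 1.46 | 2.10 |
| $m=2$ | 1.54 | 1.88 | 2.91 |
| $m=3$ | 1.67 | 2.16 | 3.65 |

Table 1: The ratios in Theorems 2 and 3, rounded to two decimals.

## 6. Conclusion and Future Work

For every recourse structure satisfying (A1)–(A3), single-scenario inequalities give a worst-case guarantee that no small linear or semidefinite relaxation improves. Unless P = NP, no polynomial-time algorithm improves it either. The guarantee is determined by comparing each deterministic convex hull with a Poisson expectation. This is a statement about the worst case over a class, and cuts that combine scenarios may still help greatly on particular instances.

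Two questions remain. First, for binary arcs whose capacities add, we proved optimality only for a single node. We do not know whether it holds on general networks. Second, our reduction needs scenario-dependent availability of parallel copies. It would be interesting to determine when a stronger relaxation helps if only the demands are uncertain, or if the first stage has side constraints.

# Electronic Companion

## 7. Proof of Lemma 1

"⇐" If (3) holds, then $\mathrm{PR}(\Pi)\le\mathbb E\Phi(\lambda)\le\gamma\,\mathrm{SS}(\Pi)$.

"⇒" The distributions on $\mathbb R_+^{\mathcal J}$ with all means at most $\gamma$ form a weakly compact set. Each condition $\mathbb EF(\lambda\circ s)\le\gamma\check f(s)$ is weakly closed, since $F$ is bounded and continuous. Both sides are also continuous in $s$. It therefore suffices to satisfy the conditions for finitely many pairs $(f_k,s^k)$ with $s^k$ rational.

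Let $U$ be the set of vectors $(\beta,\theta)$ for which some random $\lambda\ge0$ has $\mathbb E\lambda\le\beta$ and $\mathbb EF_k(\lambda\circ s^k)\le\theta_k$ for all $k$. This set is convex and upward closed, and it is closed by weak compactness.

Suppose that $U$ does not contain $(\gamma\mathbf 1,(\gamma\check f_k(s^k))_k)$. Strict separation gives $(B,p)\ge0$ with

$$\inf_{\lambda\ge0}\Big\{B^T\lambda+\sum_kp_kF_k(\lambda\circ s^k)\Big\}>\gamma\Big(\sum_jB_j+\sum_kp_k\check f_k(s^k)\Big).$$

We have $p\ne0$, since otherwise the left side is zero. Increase $(B,p)$ slightly to a rational vector, which preserves the strict inequality, and scale it so that $\sum_kp_k=1$. The result is a profile with $\mathrm{PR}(\Pi)>\gamma\,\mathrm{SS}(\Pi)$, a contradiction. ∎

## 8. Proof of Theorem 2

Lemma 3 is a version of the Poisson clock argument of Calinescu et al. (2007). An empty maximum is taken to be zero.

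**Lemma 3.** *Let $Z^1,Z^2,\dots$ be independent copies of a random binary vector $Z$, and let $\nu\sim\mathrm{Poi}(\lambda)$ be independent of them. Let $X$ have independent binary entries with $\Pr[X_i=1]\ge1-e^{-\lambda\mathbb EZ_i}$. If $u\ge0$ and $\psi$ is concave and nondecreasing, then*

$$\mathbb E\psi(u^TX)\ge\mathbb E\psi\big(\max_{h\le\nu}u^TZ^h\big).$$

*Proof.* Identify binary vectors with sets. The function $G(S)=\psi(\sum_{i\in S}u_i)$ is nondecreasing and submodular. The right side is at most $\mathbb EG(\bigcup_{h\le\nu}Z^h)$. In this union, each set $S$ is present independently with probability $p_S=1-e^{-\lambda\Pr[Z=S]}$.

Split one such set into disjoint parts $S'$ and $S''$, each present independently with probability $p_S$. Given the union $V$ of the other present sets, the expectation changes by

$$p_S(1-p_S)\big[G(V\cup S')+G(V\cup S'')-G(V\cup S)-G(V)\big]\ge0.$$

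Continue until only singletons remain. Each element $i$ is then present independently with probability $1-e^{-\lambda\mathbb EZ_i}$, and monotonicity completes the proof. ∎

Lemma 4 handles the interaction between the two sides of the node.

**Lemma 4.** *Let $I$ and $I'$ be disjoint, let $u\ge0$ and $b\in\mathbb R$, and define*

$$\rho(z)=\sum_{i\in I}u_i(1-z_i),\qquad g(z)=\max\Big\{\rho(z),\ b-\sum_{i\in I'}u_iz_i\Big\}.$$

*Let $Z$ be a random binary vector with mean $\bar x$, and let $\lambda\ge1$. If $X$ has independent binary entries with means $\min\{1,\lambda\bar x_i\}$, then $\mathbb Eg(X)\le e^{-\lambda}g(\mathbf 0)+\lambda\,\mathbb Eg(Z)$.*

*Proof.* Since $g$ is nonincreasing, we may lower the mean of $X_i$ to $\bar x_i$ for $i\in I$. Then $\mathbb E\rho(X)=\mathbb E\rho(Z)$.

Condition on $\rho(X)$ and apply Lemma 3 on $I'$, with $\psi(t)=-\max\{\rho(X),b-t\}$. Let $U=\min_{h\le\nu}g(Z^h)$ if $\nu\ge1$, and $U=0$ otherwise. The event $\nu=0$ contributes at most $e^{-\lambda}g(\mathbf 0)$. When $\nu\ge1$, the resulting maximum is at most $\max\{\rho(X),U\}=\rho(X)+(U-\rho(X))^+$. Hence

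$$\mathbb Eg(X)\le e^{-\lambda}g(\mathbf 0)+(1-e^{-\lambda})\mathbb E\rho(Z)+\mathbb E(U-\rho(X))^+.$$

Now condition on $U$ and apply Lemma 3 on $I$ to $\mathbf 1-X$ and $\mathbf 1-Z$, with rate $1$ and $\psi(t)=-(U-t)^+$. This gives $\mathbb E(U-\rho(X))^+\le\mathbb E(U-U')^+$. Here $U'$ is independent of $U$, and is the maximum of $\mathrm{Poi}(1)$ independent copies of $\rho(Z)$.

For $t\ge0$, let $a_t=\Pr[g(Z)>t]$ and $a'_t=\Pr[\rho(Z)>t]\le a_t$. Then $\Pr[U>t]=e^{-\lambda}(e^{\lambda a_t}-1)$ and $\Pr[U'\le t]=e^{-a'_t}$. Therefore

$$\mathbb Eg(X)-e^{-\lambda}g(\mathbf 0)\le\int_0^\infty\Big[(1-e^{-\lambda})a'_t+e^{-\lambda}(e^{\lambda a_t}-1)e^{-a'_t}\Big]dt.$$

The integrand is nondecreasing in $a'_t$, because $e^{-\lambda}(e^{\lambda a_t}-1)\le1-e^{-\lambda}$. So we may replace $a'_t$ by $a_t$. For $a\in[0,1]$,

$$e^{-\lambda}(e^{\lambda a}-1)e^{-a}=e^{-\lambda}\big[(e^{(\lambda-1)a}-1)+(1-e^{-a})\big]\le e^{-\lambda}\big[(e^{\lambda-1}-1)a+a\big]=a/e.$$

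Finally, $1-e^{-\lambda}+1/e\le\lambda$ for $\lambda\ge1$, and $\int_0^\infty a_t\,dt=\mathbb Eg(Z)$. ∎

*Proof of Theorem 2.*

**Part 1.** Fix a scenario and drop its index. For $\pi\ge0$, define

$$G^+_\pi(z)=|d|+\sum_{i\in\mathcal N^+:\,q_i<\pi}u_iz_i,\qquad G^-_\pi(z)=\sum_{i\in\mathcal N^-:\,-q_i>\pi}u_iz_i.$$

Dualizing the flow constraint gives

$$\begin{aligned}q_0-Q(z)&=\min_{\tau\ge0}\Big\{\tau|d|+\sum_{i\in\mathcal N^+}u_iz_i(\tau-q_i)^++\sum_{i\in\mathcal N^-}u_iz_i(-q_i-\tau)^+\Big\}\\&=\sum_{i\in\mathcal N^+}(-q_i)^+u_iz_i+\min_{\tau\ge0}\Big\{\int_0^\tau G^+_\pi(z)\,d\pi+\int_\tau^\infty G^-_\pi(z)\,d\pi\Big\}.\end{aligned}$$

As $\pi$ increases, $G^+_\pi$ is nondecreasing and $G^-_\pi$ is nonincreasing. The last minimum thus equals $\int_0^\infty\min\{G^+_\pi(z),G^-_\pi(z)\}\,d\pi$. With $G_\pi=\min\{G^+_\pi(\mathbf 1),G^-_\pi(\mathbf 1)\}$, we obtain

$$Q(z)-Q(\mathbf 1)=\sum_{i\in\mathcal N^+}(-q_i)^+u_i(1-z_i)+\int_0^\infty\max\{G_\pi-G^+_\pi(z),\ G_\pi-G^-_\pi(z)\}\,d\pi.$$

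Each integrand has the form in Lemma 4, where the side attaining $G_\pi$ supplies $\rho$. The first sum has the same form, with $b=0$ and $I'=\emptyset$.

For each scenario, the optimal point of the relaxation provides a random binary vector $Z^k$ with mean $\bar x$, such that $\mathrm{SS}=c^T\bar x+\sum_kp_k\mathbb EQ_k(Z^k)$. Lemma 4 with $\lambda=\gamma_\Delta$ gives

$$\begin{aligned}\mathbb EQ_k(X)&\le Q_k(\mathbf 1)+e^{-\lambda}\big(Q_k(\mathbf 0)-Q_k(\mathbf 1)\big)+\lambda\big(\mathbb EQ_k(Z^k)-Q_k(\mathbf 1)\big)\\&\le\big(1+(\Delta-1)e^{-\lambda}-\lambda\big)Q_k(\mathbf 1)+\lambda\,\mathbb EQ_k(Z^k)=\gamma_\Delta\mathbb EQ_k(Z^k).\end{aligned}$$

Since also $\mathbb Ec^TX\le\gamma_\Delta c^T\bar x$, the bound follows.

With integer capacities and demands, the deterministic problem has an integral optimal flow. For unary data it is solved in polynomial time by dynamic programming over the net flow. The equivalence of optimization and separation then yields $\bar x$.

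**Part 2.** Let $\mathcal F_1$ consist of the single function $f(z)=\Delta-(\Delta-1)\min\{z,1\}$. Then $\check f(1)=1$ and $F(\lambda)=1+(\Delta-1)e^{-\lambda}$. By Jensen's inequality, any solution of (3) has $\gamma\ge1+(\Delta-1)e^{-\gamma}$. Hence $\gamma(\mathcal F_1)\ge\gamma_\Delta$.

By Remark 1, an instance of $\mathrm{SP}(\mathcal F_1)$ has the same $\mathrm{OPT}$ and $\mathrm{SS}$ as the following instance of (8). Take $\mathcal N^+=\emptyset$, unit capacities, $d^k=-1$ and $q_0^k=\Delta$. Set $q_i^k=1-\Delta$ if scenario $k$ assigns variable $i$, and $q_i^k=0$ otherwise.

A relaxation of this S-SFCF polytope gives a relaxation of $S^{\rm ext}$ with the same bounds. To obtain it, map $y^k$ to $\theta_k=\Delta+(q^k)^Ty^k$ and add the nonnegative orthant, which increases the size by at most $N+K$. All claims now follow from Theorem 1. ∎

## 9. Proof of Theorem 3

The function $\underline\Psi_m$ is continuous and nonincreasing with values in $[0,1]$. The equation therefore has a unique root $\gamma^*\in[1,\Delta]$.

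We use Theorem 1 of Campi and Garatti (2008). Consider a linear objective over a closed convex set in $\mathbb R^m$, subject to $n$ independent and identically distributed closed convex constraints. Suppose that every finite set of constraints gives a feasible region with nonempty interior and a unique optimum. Let $V$ be the conditional probability that the optimum violates a fresh constraint. Then

$$\Pr[V>\epsilon]\le\Pr[\mathrm{Bin}(n,\epsilon)\le m-1].$$

By continuity of the right side, the same bound holds for $\Pr[V\ge\epsilon]$ when $0<\epsilon\le1$.

**Upper bound.** Fix $f\in\mathcal U(m,\Delta)$ and $s\ge0$. Let the binary vector $Z$ attain $\check f(s)$, and set $\theta_\tau=\Pr[f(Z)\le\tau]$. We claim that for all $t\ge0$,

$$\Pr[f(\mathrm{Poi}(ts))>\tau]\le\Psi_m(t\theta_\tau).\tag{9}$$

For a set $S$ of open columns, duality gives

$$f(\mathbf 1_S)=q_0+\max\{h^T\pi\mid W_i^T\pi\le q_i\text{ for } i\in S\text{ and for } i>r\}.$$

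There are finitely many sets $S$, so we can choose $\tau'>\tau$ with no value of $f$ in $(\tau,\tau']$. Add a box around the origin that contains an optimal solution for every $S$. Then increase $q$ slightly and perturb $h$ slightly. We can do this so that each program has the origin as an interior point, has a unique optimum $\pi_S$, and has value above $\tau'$ exactly when $f(\mathbf 1_S)>\tau$.

Suppose that $f(\mathbf 1_S)>\tau$. Whenever $f(Z)\le\tau$, the point $\pi_S$ must violate a constraint $i$ with $Z_i=1$. Since $\mathbb EZ\le s$, the constraints violated by $\pi_S$ have total $s$-weight at least $\theta_\tau$.

We may assume that $0<\theta_\tau\le\|s\|_1$, since otherwise (9) is trivial. The support of $\mathrm{Poi}(ts)$ is the set of values of $n\sim\mathrm{Poi}(t\|s\|_1)$ independent draws from $s/\|s\|_1$. Apply the cited theorem with $\epsilon=\theta_\tau/\|s\|_1$ and average over $n$. This proves (9).

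Let $\lambda$ attain $\underline\Psi_m(\gamma^*)$. Since $|\Psi_m'|\le1$,

$$\mathbb E\Psi_m(\lambda\theta_\tau)\le\underline\Psi_m(\gamma^*)+\gamma^*(1-\theta_\tau).$$

Put $a=f(\mathbf 1)$ and $b=f(\mathbf 0)\le\Delta a$. Integrating (9) over $\tau\in[a,b]$ gives

$$\mathbb EF(\lambda s)\le a+(b-a)\underline\Psi_m(\gamma^*)+\gamma^*\big(\check f(s)-a\big)\le\gamma^*\check f(s).$$

Thus (3) holds with $\gamma=\gamma^*$.

**Lower bound.** We use a sign-counting construction in the spirit of Wendel (1962). Let $h=e_m$, $\eta=2^{-m}$, and $g_l=(1,l,\dots,l^{m-1})^T$ for $l=1,\dots,n$. The columns that can be opened are the $2n$ vectors $\pm g_l+\eta h$, each of zero cost. The column $h$ is always available at cost $\Delta-1$, and $q_0=1$.

Then $1\le f\le\Delta$, and $f=1$ whenever both columns of some index $l$ are open. Hence $f\in\mathcal U(m,\Delta)$, and $\check f(s)=1$ for $s=\frac1n\mathbf 1$.

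Suppose that the open columns are $\sigma_ig_{l_i}+\eta h$, with signs $\sigma_i$ and indices $l_1<\dots<l_t$. Suppose also that the sequence $(-\sigma_1,\dots,-\sigma_t,+1)$ has at most $m-1$ sign changes. Form a monic polynomial of degree $m-1$ with a root at $l_i+\frac12$ for each sign change after position $i$, and all remaining roots at $\frac12$.

At $l_i$, this polynomial has sign $-\sigma_i$ and absolute value at least $2^{1-m}$. Its coefficient vector $\pi$ therefore satisfies $\pi^Th=1$ and has nonpositive inner product with every open column. Every feasible $y$ must then use at least one unit of the column $h$, so $f=\Delta$.

Under $\mathrm{Poi}(\lambda s)$, we make $\mathrm{Poi}(2\lambda)$ draws, each with an independent uniform index and sign. The indices are distinct with probability at least $1-2\lambda^2/n$. Order the draws by index, breaking ties independently of the signs. Given $t$ draws, the number of sign changes is $\mathrm{Bin}(t,\frac12)$, so unconditionally it is $\mathrm{Poi}(\lambda)$. Hence

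$$F(\lambda s)\ge1+(\Delta-1)\big(\Psi_m(\lambda)-2\lambda^2/n\big).$$

Now let the random variable $\lambda$ satisfy (3) for some $\gamma$, and let $n\to\infty$. Fatou's lemma gives

$$\gamma\ge1+(\Delta-1)\mathbb E\Psi_m(\lambda)\ge1+(\Delta-1)\underline\Psi_m(\gamma).$$

Thus $\gamma\ge\gamma^*$, and part 1 of Theorem 1 completes the proof. ∎
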